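# RELAY: Latency-Optimal Test-Time Scaling through Random Switching and Discounted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-guided speculative methods shorten test-time search by letting a fast draft model write some of the reasoning steps. Their guarantees do not say what latency is achievable. We determine the optimal latency, instance by instance, for search with $n$ parallel streams, a draft model, a target model, and a scorer that answers after one unit of time. Let one rollout switch between the models at random, and let $T$ be its generation time. Under a bounded-advantage condition, the time needed for a correct answer is, to first order for large $n$,
$$F=-\log_n \mathbb E\big[\mathbf 1\{\text{correct}\}\,n^{-T}\big].$$
No algorithm that branches at scored prefixes is faster, and a simple algorithm, RELAY, attains this time with $F$ as its process reward model (PRM). Branching before scores arrive gains at most a factor of two, which is tight. At every horizon, misestimating the value by a factor $n^{\varepsilon}$ costs RELAY only a constant factor if $\varepsilon<1/2$, and this threshold is sharp. With no assumption on the models, we characterize the whole latency–accuracy frontier up to a constant factor in latency. Finally, we show that a PRM built from the target's value function can forfeit the entire speedup of the draft.

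## 1 Introduction

Searching over reasoning steps improves the accuracy of language models, but the user has to wait for the search. Recent methods reduce the wait by combining a large target model, a small draft model and a PRM (Liao et al., 2025; Geuter et al., 2025; Cemri et al., 2025). In particular, SPECS (Cemri et al., 2025) runs beam search from the target and hands the trace to the draft once its reward is high. It reports latency savings of up to about 18%.

The analysis of SPECS shows that its output converges to a KL-regularized optimal policy as the beam width grows. That guarantee does not depend on when the switch happens, and it does not involve time. The question behind the method is therefore still open:

> *For given models, hardware and accuracy, what is the least possible latency, and which PRM and switching rule attain it?*

We answer it for algorithms that obtain text by sampling from the two models. Our lower bounds hold on each instance, even for algorithms that know the instance completely. Our algorithms use one scalar score per prefix. We make three contributions.

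1. **A formula for latency (Theorem 1).** Under bounded advantage, the optimal latency is the soft value of a random-switching policy whose reward is penalized by generation time. The hardware sets the inverse temperature, at $\log n$ per scoring delay. The leading constant is exact and the bounds are uniform in the horizon.
2. **The frontier of every instance (Theorem 2).** For arbitrary models and rewards and every $n\ge3$, a one-step recursion determines the latency–accuracy frontier. The loss in latency is a universal constant whenever scoring takes no longer than $n$ draft steps. No accuracy is lost.
3. **Which components matter (Section 4).** The idealized PRM of SPECS and its one-way switch can each lose the full speed ratio of the two models. We also find the exact tolerance to PRM error and the largest possible gain from branching ahead of the scorer.

Related work is discussed in Appendix A.

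## 2 Speculative drafting under delayed scoring

Two informal observations motivate the algorithm.

**Observation 1 (A scoring delay buys $\log n$ nats).** After waiting for the scores of $n$ rollouts, we can select an event of probability about $1/n$. Width thus gives an exchange rate between probability and time.

**Observation 2 (The PRM should price time).** The target may be equally likely to finish two prefixes, while the draft can do most of the remaining work on only one. The target's value function cannot separate them.

### 2.1 The latency model

**Notation.** Fix a prompt. Its traces form a finite tree whose root $o$ is the prompt. A child extends its parent by one block, and the leaves are the complete responses. The root is not complete. The draft and the target are next-block distributions $\pi_{\mathrm d}(\cdot|s)$ and $\pi_{\mathrm t}(\cdot|s)$, and $\mathbb E_j$ averages over $s'\sim\pi_j(\cdot|s)$. A response $y$ has loss $g(y)\ge0$.

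The unit of time is the scoring delay. One block from model $j$ takes time $c_j$. Throughout, $0<c_{\mathrm d}\le c_{\mathrm t}$ and $c_{\mathrm t}\ge1$, so scoring is no slower than target generation. There are $n\ge3$ streams. We write
$$m=\lceil 1/c_{\mathrm d}\rceil,\qquad \rho=\frac{c_{\mathrm t}}{\min\{c_{\mathrm d},1\}},\qquad \theta=\log_n(1+nm).$$

A *job* takes an existing node $u$ and a model $j$, and occupies one stream for time $c_j$. It then creates a child of $u$ whose text is a fresh sample from $\pi_j(\cdot|u)$. A job on a complete response copies it. Jobs may be cancelled. A node created at time $t$ is *revealed* at time $t+1$, and the root is revealed at time $0$.

**Definition 1 (Search algorithms).** A *search algorithm* knows the instance and may start jobs on any existing nodes. Its decisions may depend on private randomness and on the texts revealed so far. At an almost surely finite time $L$ it returns a revealed complete response $Y$. It is *standard* if every node has at most one child whose job started before that node was revealed.

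A standard algorithm may keep generating while it waits, but it branches only at scored prefixes. Revealed text determines every PRM score and log-likelihood. The class therefore includes best-of-$n$, beam search, Monte Carlo tree search, particle filtering, backtracking and SPECS. Methods that edit logits or merge different branches are outside the model.

### 2.2 The RELAY algorithm

RELAY uses a score $\widehat F$ that estimates the remaining cost, so lower is better. It accepts the first candidate whose improvement pays for the time spent finding it.

**Algorithm 1: RELAY.** *Input:* a score $\widehat F$ and parameters $\delta,\gamma>0$.

Set $S(u)=\widehat F(u)+\mathbf 1\{u\text{ is incomplete}\}$ and $s\gets o$. Repeat the following *phase* until $s$ is complete, then return $s$.

1. **Generate.** Each stream starts an independent rollout from $s$. For each block it picks model $j$ with probability $\omega_j$, where
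$$\omega_{\mathrm d}=\frac{c_{\mathrm t}}{c_{\mathrm d}+c_{\mathrm t}},\qquad\omega_{\mathrm t}=\frac{c_{\mathrm d}}{c_{\mathrm d}+c_{\mathrm t}}.$$
It stops after the first block that brings its generation time to at least $1/\delta$.
2. **Select.** Suppose a node $u$ of this phase is revealed at time $\tau$ after the phase began, and $S(s)-S(u)\ge\gamma\tau$. Then cancel all jobs, set $s\gets u$, and end the phase.
3. **Retry.** If all nodes have been revealed and none qualifies, the phase *fails* and $s$ is unchanged.

The proposals are oblivious. Selection alone decides which model writes each retained block.

### 2.3 A synchronous variant

A useful block may be so unlikely that it takes many attempts to find. The next variant handles this case, and it works at small widths.

**Algorithm 2: Synchronous RELAY.** *Input:* a score $\widehat\Psi$.

Set $s\gets o$. Repeat until $s$ is complete, then return $s$.

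1. **Generate.** Run one of the following rounds, chosen with probability inversely proportional to its duration.
   - *Deep* (duration $mc_{\mathrm d}+1$): each stream drafts $m$ consecutive blocks from $s$.
   - *Wide* (duration $mc_{\mathrm d}+1$): each stream drafts $m$ children of $s$.
   - *Target* (duration $c_{\mathrm t}+1$): each stream draws one child of $s$ from the target.
2. **Select.** Move to the node of least score among $s$ and the new nodes, breaking ties by a fixed rule.

Both algorithms are standard.

## 3 A Theoretical Perspective on Latency

### 3.1 The score behind RELAY

**Definition 2 (Discounted PRM).** Complete a trace $s$ by choosing model $j$ with probability $\omega_j$ for each block. Let $T$ be the generation time of this completion and $Y$ the response. Define
$$W(s)=\mathbb E\big[n^{-T-g(Y)}\,\big|\,s\big],\qquad F(s)=-\log_nW(s).$$

Then $F=g$ on leaves, and elsewhere $W$ satisfies the linear equation
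$$W(s)=\sum_j\omega_j\,n^{-c_j}\,\mathbb E_jW(s').\tag{1}$$
If $P$ is the joint law of the rollout's blocks and model choices, the Gibbs variational principle gives
$$F(o)=\min_Q\Big\{\mathbb E_Q[T+g(Y)]+\frac{D_{\mathrm{KL}}(Q\|P)}{\log n}\Big\}.$$
This has the form of the KL-regularized objective used by Cemri et al. Here the reference policy switches at random, the reward is charged for time, and the KL term measures the time spent waiting for scores.

### 3.2 Guarantees under bounded advantage

**Assumption 1.** For some $C\ge1$, we have $n^{-c_j}W(s')\le C\,W(s)$ whenever $\pi_j(s'|s)>0$.

The constant $C$ plays the role of $e^{\beta R}$ in the analysis of SPECS. No coverage between the two models is needed. If every nonzero transition probability is at least $p_{\min}$, then (1) gives the assumption with $C=(1+\rho)/p_{\min}$, for every loss.

**Theorem 1.** *Let $g$ take values in $[0,\infty]$, with $F(o)<\infty$. Let $C\ge1$ and*
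$$\delta=\log_n\big(8C\rho^2\log n\big).$$

*(a) Every standard algorithm satisfies $\mathbb E\,n^{-g(Y)-(1+\delta)L}\le n^{-F(o)}$. In particular,*
$$\mathbb E[g(Y)+(1+\delta)L]\ge F(o).$$

*(b) Every search algorithm satisfies $\mathbb E[g(Y)+2(1+\delta)L]\ge F(o)$.*

*(c) Suppose that Assumption 1 holds with this $C$, that $F-\varepsilon\le\widehat F\le F+\varepsilon$, and that $\kappa=1-2\delta-2\varepsilon>0$. Then RELAY with $\gamma=1-\delta-2\varepsilon$ satisfies*
$$\mathbb E[g(Y)+\kappa L]\le F(o)+2.$$
*Moreover, $L\le(F(o)+2)/\kappa$ with probability at least $1-1/n$.*

The proof is in Appendix B. Parts (a) and (b) need no assumption on the models. If $C\rho=n^{o(1)}$, then $\delta\to0$, and the leading constants in (a) and (c) agree for an exact PRM. Three consequences follow in this regime.

**Accuracy has a cutoff in time.** Let $g=0$ on correct responses and $g=\infty$ on the others. By (a) and Markov's inequality, every standard algorithm has
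$$\Pr(Y\text{ is correct},\ L\le\ell)\le n^{(1+\delta)\ell-F(o)}.$$
By (c), RELAY is correct by time $(1+o(1))(F(o)+2)$ with probability tending to one. On a long problem, the best achievable accuracy therefore jumps from near zero to near one at time $F(o)$.

**Width has logarithmic returns.** Since $\mathbb E\,n^{-2(T+g)}\le\mathbb E\,n^{-(T+g)}$, squaring the width reduces $F$ by at most one half.

**The formula identifies the hard steps.** Suppose that all blocks must be right, and that block $h$ is right with probability $q_h$ under the draft and $p_h$ under the target. Since $\omega_j\ge n^{-\delta c_j}$ (Appendix B), equation (1) shows that $F(o)$ is within a factor $1+\delta$ of
$$\sum_h\min\Big\{c_{\mathrm d}+\log_n\frac1{q_h},\ c_{\mathrm t}+\log_n\frac1{p_h}\Big\}.$$
The target is preferable at block $h$ when $p_h/q_h>n^{c_{\mathrm t}-c_{\mathrm d}}$.

### 3.3 Guarantees for every instance

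Without Assumption 1, $F$ can underestimate latency. A single block of probability $1/w$, with $w\gg n$, needs about $w/n$ batches. Charging for these batches is the only correction required.

**Definition 3 (Latency value).** Let $g$ be finite. Set $\Phi=g$ on leaves, and elsewhere
$$\Phi(s)=\min_{j}\ \min_{\mu\ll\pi_j(\cdot|s)}\Big\{c_j\max\Big(1,\frac1n\Big\|\frac{\mu}{\pi_j(\cdot|s)}\Big\|_\infty\Big)+\frac{D_{\mathrm{KL}}(\mu\|\pi_j(\cdot|s))}{\log n}+\mathbb E_\mu\Phi(s')\Big\}.\tag{2}$$
Write $\Delta=\Phi(s)-\Phi(s')$. Call an incomplete trace $s$ *easy* if $c_{\mathrm d}<1$ and
$$\mathbb E_{\mathrm d}\,n^{\min(\Delta,1/2)-c_{\mathrm d}/2}\ge1.$$
Set $\Psi(s)=\Phi(s)+\frac13\mathbf 1\{s\text{ is easy}\}$.

**Theorem 2.** *For arbitrary models and any finite loss, every search algorithm satisfies*
$$\mathbb E[g(Y)+(2+\theta)L]\ge1+\Phi(o).$$
*If $\|\widehat\Psi-\Psi\|_\infty\le1/60$, then Algorithm 2 satisfies*
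$$\mathbb E[g(Y)+L/180]\le1+\Phi(o).$$

We have $\theta<2.1$ whenever $m\le n$. The constant 180 is not optimized. The loss has coefficient one in both bounds, so the theorem compares algorithms at equal accuracy.

To make this precise, draw the prompt $x$ from a finitely supported distribution and let the reward $r$ lie in $[0,1]$. Let $L^\star(a)$ be the infimum of the mean latency over search algorithms with mean reward at least $a$. Define $L^\star_{\mathrm{std}}(a)$ likewise for standard algorithms. Let $\Phi_\Gamma$ and $F_\Gamma$ correspond to the loss $g=\Gamma(1-r)$, and put
$$B_\Phi(a)=\sup_{\Gamma\ge0}\{1+\mathbb E_x\Phi_\Gamma(o_x)-\Gamma(1-a)\},\qquad B_F(a)=\sup_{\Gamma\ge0}\{\mathbb E_xF_\Gamma(o_x)-\Gamma(1-a)\}.$$

**Corollary 1 (The latency–accuracy frontier).** *For every $a\in[0,1]$,*
$$\frac{B_\Phi(a)}{2+\theta}\le L^\star(a)\le L^\star_{\mathrm{std}}(a)\le180\,B_\Phi(a).$$
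*If Assumption 1 holds with one constant $C$ for all prompts and all $\Gamma$, and $\delta<1/2$, then*
$$\frac{B_F(a)}{1+\delta}\le L^\star_{\mathrm{std}}(a)\le\frac{B_F(a)+2}{1-2\delta}.$$

Both results are proved in Appendix C.

## 4 Analysis and Ablations

We now change one ingredient at a time. An *uninformed* algorithm knows a family of instances but not which member it faces. For each revealed node it sees the text, whether it is complete, both next-block distributions, and the scores specified below. All instances in this section satisfy Assumption 1 with $C=2(1+\rho)$. Correct responses have loss $0$ and incorrect ones have loss $\infty$. Proofs are in Appendix D.

**Effect of the PRM and of one-way switching.** Let $V^\pi_\beta(s)=\beta^{-1}\log\mathbb E_\pi[e^{\beta r}|s]$. The idealized PRM of SPECS is the increment of $V_\beta^{\pi_{\mathrm t}}$.

**Proposition 1.** *Fix $n$, $c_{\mathrm d}$ and $c_{\mathrm t}$. For large $H$ there is a family of instances with $H$ blocks, binary reward, and $F(o)\le(1+\delta)Hc_{\mathrm d}+O(\log H)$, with the following properties.*

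*(i) An uninformed algorithm that sees $V^{\pi_{\mathrm t}}_\beta$ and $V^{\pi_{\mathrm d}}_\beta$ for all $\beta$ has, on some instance, probability $O(1/H)$ of returning a correct response before time $Hc_{\mathrm t}-O(\log H)$.*

*(ii) A correct response in which no target block follows a draft block takes time at least $Hc_{\mathrm t}$ to generate.*

For small $\delta$, either restriction can thus cost a factor close to $c_{\mathrm t}/c_{\mathrm d}$.

**Effect of PRM error.** An error of $\varepsilon$ in $F$ is a factor $n^{\pm\varepsilon}$ in $W$. For fixed $\varepsilon<1/2$ and $\delta\to0$, Theorem 1 bounds the first-order slowdown by $1/(1-2\varepsilon)$, whatever the horizon. Beyond $1/2$, the slowdown can be polynomial in $n$.

**Proposition 2.** *Fix $\varepsilon>1/2$ and $0<\sigma<2\varepsilon-1$. For large $n$ there is a family of instances with $\delta=o(1)$ and $F(o)\le2\varepsilon$, together with an $\varepsilon$-accurate score, such that every uninformed algorithm using this score has, on some instance, $L\ge n^\sigma$ with probability $1-o(1)$.*

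**Effect of branching ahead of the scorer.** The factor two in Theorem 1(b) is attained.

**Proposition 3.** *There are instances with $\delta\to0$ and $F(o)\to\infty$ on which a search algorithm is always correct and has mean latency $(1/2+o(1))F(o)$.*

## 5 Conclusion

The latency of reward-guided search is governed by a value function that charges for both generation and selection. Given this value function, oblivious switching and a single retained prefix suffice. Given only the target's value function, no switching rule suffices in general.

The results have limits. The sharp constant requires large $n$, and the constant for general instances is large. As in the analysis of SPECS, we assume a uniformly accurate PRM. Although $W$ is the conditional mean of an observable rollout label, we do not prove that it can be learned efficiently. We have not run experiments.

## A Related work

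**Reward-guided speculation.** Our question and the three-model setting come from Cemri et al. (2025). They bound the KL divergence to a tilted target by $\widetilde O(HC_{\mathtt{block}}^2e^{2\beta R}n^{-3/2}+\beta H\varepsilon)$. Liao et al. (2025) and Geuter et al. (2025) study related draft-first methods. We optimize latency and expected loss, and make no claim about closeness to the tilted target.

**Optimal search with rewinding.** The closest optimality result we know is due to Azarmehr et al. (2026). For one stream, one model and immediate feedback, they prove that always expanding the state of least optimal hitting time is exactly optimal. Algorithm 2 follows the same principle of keeping the best state. Our results add parallel streams, delayed scores, two generators and general rewards. The KL term and the closed form arise from the first two of these. They also show that adversarial relative errors in hitting times can force exponential cost, whereas our threshold concerns additive errors.

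**Limits of speculative decoding.** Logarithmic returns to the drafting budget appear in Kobus and Gündüz (2025), Pankratov and Alistarh (2025) and Pan (2026). These works reproduce the target distribution and involve no reward.

**Sampling with imperfect PRMs.** Rohatgi et al. (2025) and Golowich et al. (2026a) analyze backtracking and particle filtering. Golowich et al. (2026b) prove that constant multiplicative value error can force a nearly quadratic number of queries in the horizon. That bound concerns sampling in total variation, so it does not conflict with our horizon-free tolerance.

**Techniques.** Restarting from a trajectory that crosses a level is the idea of multilevel splitting and of Aldous and Vazirani (1994). Dean and Dupuis (2009) derive splitting levels from a control problem. Equation (1) is a linear Bellman equation in the sense of Todorov (2006). The analysis of the wide round uses the threshold argument of Samuel-Cahn (1984).

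## B Guarantees for RELAY: Proof of Theorem 1

We have $1/\omega_{\mathrm d}=1+c_{\mathrm d}/c_{\mathrm t}\le e^{c_{\mathrm d}}$ and $1/\omega_{\mathrm t}\le1+\rho$. Since $c_{\mathrm t}\ge1$, both models satisfy
$$1/\omega_j\le(e\rho)^{c_j}\le n^{\delta c_j}.$$
Equation (1) then gives
$$\mathbb E_jW(s')\le(e\rho n)^{c_j}\,W(s).\tag{3}$$
This also holds for a job that copies a complete response. We will use $c_j\ge1/\rho$ and $n^\delta\ge8\rho^2$.

### B.1 Lower bound for standard algorithms

Let $t_u$ be the creation time of node $u$, with $t_o=-1$. Give $u$ the weight $w(u)=W(u)n^{-(1+\delta)t_u}$.

Consider a completed job on $u$ that started at time $t$ with model $j$. Condition on everything that happens before its text is drawn. By (3), its child $v$ satisfies
$$\mathbb E\,w(v)\le(e\rho n^{-\delta})^{c_j}\,w(u)\,n^{-(1+\delta)(t-t_u)}\le A\,w(u)\,n^{-(1+\delta)(t-t_u)},$$
where $A=e^{-1/\rho}$. The second step uses $e\rho n^{-\delta}\le e/8\le1/e$.

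At most one completed job on $u$ starts before $t_u+1$, and none does if $u=o$. On each stream, the start times of completed jobs are at least $c_{\mathrm d}$ apart. So the factors $n^{-(1+\delta)(t-t_u)}$ of all the other jobs on $u$ sum to at most
$$n\cdot n^{-(1+\delta)}\sum_{i\ge0}e^{-i/\rho}\le(1+\rho)n^{-\delta}\le\frac1{4\rho}=:f.$$

By induction, the expected total weight of the nodes $h\ge1$ jobs below the root is at most $w(o)Af\,[A(1+f)]^{h-1}$. Since $A(1+2f)\le1$,
$$\mathbb E\sum_{v\ne o}w(v)\le w(o)\,\frac{Af}{1-A(1+f)}\le w(o)=n^{1+\delta}W(o).$$

The output is a non-root node created by time $L-1$. Hence
$$n^{-g(Y)-(1+\delta)L}\le n^{-(1+\delta)}\sum_{v\neq o}w(v).$$
Taking expectations proves the first claim of (a). Jensen's inequality gives the second. ∎

### B.2 Lower bound for all search algorithms

The next lemma is also used for Theorem 2.

**Lemma 1.** *Let $U$ be a finite function on traces with $U=g$ on leaves, and let $\alpha,\zeta\ge0$. Suppose that for every incomplete $s$ and every $j$ there is a decomposition*
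$$U(s)-U(s')-\alpha c_j=X(s')+Z(s'),\qquad Z\ge0,\quad\mathbb E_jn^X\le1,\quad\mathbb E_jZ\le\zeta c_j/n.$$
*Then every search algorithm satisfies $U(o)+\alpha\le\mathbb E[g(Y)+(\alpha+\zeta+\theta)L]$.*

*Proof.* Assume $\mathbb EL<\infty$. For a non-root node $v$, let $c_v,X_v,Z_v$ be the quantities attached to the job that created it. For a copy, set $X_v=-\alpha c_v$ and $Z_v=0$.

For an integer $k\ge0$, let $B_k$ be the set of nodes created in $[k,k+1)$. Then $|B_k|\le nm$. Let $\mathcal F_k$ be generated by the private randomness and the nodes created before time $k$.

No node of $B_k$ is revealed before time $k+1$. Therefore $\mathcal F_k$ determines the jobs that produce $B_k$, including their parents and models. It also determines the event $\{L\ge k+1\}$.

For $v\in B_k$, let $\Sigma_v$ be the sum of $X$ over $v$ and its ancestors in $B_k$. Conditioning successively along this path gives $\mathbb E[n^{\Sigma_v}|\mathcal F_k]\le1$. Put $R_k=\max\{0,\max_{v\in B_k}\Sigma_v\}$. By Jensen's inequality,
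$$\mathbb E[R_k|\mathcal F_k]\le\log_n(1+|B_k|)\le\theta.$$

The jobs on the path to $Y$ run one after another and end by time $L-1$. Telescoping along this path gives
$$U(o)-g(Y)\le\alpha(L-1)+\sum_{k\ge0}\mathbf 1\{L\ge k+1\}\Big(R_k+\sum_{v\in B_k}Z_v\Big).$$
Take expectations, conditioning the $k$th term on $\mathcal F_k$. The terms $R_k$ contribute at most $\theta\,\mathbb EL$. The jobs in the sum end before time $L$, so their durations total at most $nL$. The terms $Z_v$ therefore contribute at most $\zeta\,\mathbb EL$. ∎

For part (b), first let $g$ be finite. By (3), the lemma applies with $U=F$, $\alpha=1+\delta$ and $\zeta=0$. Also $1+nm\le3\rho n$, so $\theta\le1+\delta$. This proves (b). For general $g$, apply the result to $\min(g,\Gamma)$ and let $\Gamma\to\infty$. ∎

### B.3 Upper bound

Fix a phase that starts at $s$, with $F(s)<\infty$. Along one rollout, let $s_k$ be the trace and $T_k$ the generation time after $k$ blocks. By (1),
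$$M_k=n^{-T_k}W(s_k)/W(s)$$
is a martingale until the trace is complete, and $M_0=1$.

Stop at the first $k\ge1$ at which $M_k\ge n^{1-\delta}$, or $s_k$ is complete, or $T_k\ge1/\delta$. Write $M,u,T$ for the stopped values. Then $\mathbb EM=1$, and Assumption 1 gives $M\le Cn^{1-\delta}$. Hence
$$\Pr(M\ge1/2)\ge\frac{n^{\delta-1}}{2C}.$$

Suppose that $M\ge1/2$, so $\log_nM\ge-\delta$. Consider the quantity
$$F(s)-F(u)+\mathbf 1\{u\text{ is complete}\}=T+\log_nM+\mathbf 1\{u\text{ is complete}\}.$$
Under either of the first two stopping conditions it is at least $T+1-\delta$. Under the third it is at least $T-\delta$, and $\delta T\ge1$. In every case it is at least $(1-\delta)(T+1)$.

The node $u$ is revealed at time $\tau=T+1\ge1$, so
$$S(s)-S(u)\ge(1-\delta)\tau-2\varepsilon\ge\gamma\tau.$$
Thus the phase succeeds, at $u$ or earlier. The rollouts are independent, so the phase fails with probability at most
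$$\exp(-n^\delta/2C)=n^{-4\rho^2}.$$

A failed phase lasts at most $1/\delta+c_{\mathrm t}+1\le3\rho n$, because $1/\delta\le\log n\le n$. Since $\delta<1$, we also have $n>8\rho^2$. The expected time lost to failures before each success is therefore at most
$$3\rho n\cdot2n^{-4\rho^2}\le n^{-2}\le\delta/n.$$

Let $L_0$ and $L_1$ be the total lengths of the successful and the failed phases. Each successful phase lasts at least one unit, so $\mathbb EL_1\le(\delta/n)\,\mathbb EL_0$. Summing the acceptance inequalities gives, on every run,
$$g(Y)+\gamma L_0\le F(o)+1+2\varepsilon\le F(o)+2.$$
Since $(1+\delta)\kappa\le\gamma$, the bound in expectation follows.

Finally, put $\ell=(F(o)+2)/\gamma$. We always have $L_0\le\ell$, and Markov's inequality gives $\Pr(L_1>\delta\ell)\le1/n$. Outside this event, $L\le(1+\delta)\ell\le(F(o)+2)/\kappa$. ∎

## C General instances: Proof of Theorem 2 and Corollary 1

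### C.1 Lower bound

We verify the hypothesis of Lemma 1 with $U=\Phi$ and $\alpha=\zeta=1$. Fix $s$ and $j$, and write $\pi=\pi_j(\cdot|s)$ and $D=\Delta-c_j$. By (2), every $\mu\ll\pi$ satisfies
$$\mathbb E_\mu D-\frac{D_{\mathrm{KL}}(\mu\|\pi)}{\log n}\le\frac{c_j}{n}\Big\|\frac\mu\pi\Big\|_\infty.\tag{4}$$

If $\mathbb E_\pi n^D\le1$, take $X=D$ and $Z=0$. Otherwise, by continuity there is $b\ge0$ with $\mathbb E_\pi n^{\min(D,b)}=1$. Take $X=\min(D,b)$ and $Z=(D-b)^+$, and apply (4) to $\mu=n^X\pi$. The left side equals $\mathbb E_\mu Z=n^b\,\mathbb E_\pi Z$, and the right side is at most $c_jn^b/n$. Hence $\mathbb E_\pi Z\le c_j/n$, as required. ∎

### C.2 Upper bound

**Lemma 2.** *Suppose $dQ/dP\le w$, where $w\ge n$. If $X_1,\dots,X_n$ are independent copies of a random variable $X$ under $P$, then*
$$\mathbb E\max_iX_i^+\ge0.6\,\frac nw\,\mathbb E_QX^+.$$

*Proof.* Mark each sample independently with probability $w^{-1}dQ/dP$. Some sample is marked with probability $1-(1-1/w)^n\ge(1-1/e)\,n/w$. Given this event, the first marked sample has law $Q$. ∎

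The *gain* of a round from $s$ is $\max_u(\Psi(s)-\Psi(u))^+$, taken over the nodes $u$ that it creates.

**Lemma 3.** *From every incomplete $s$, one of the three rounds has expected gain at least $\tau/30$, where $\tau$ is its duration.*

*Proof.* **Case 1: $s$ is easy.** We use the deep round, for which $\tau\le3$. Along one rollout, let $\Delta_i$ be the decrease of $\Phi$ at block $i$, and set
$$G_k=\sum_{i\le k}\min(\Delta_i,1/2),\qquad M_k=n^{G_k-kc_{\mathrm d}/2}.$$
Stop at the first $k\ge1$ at which the trace is not easy, or $k=m$, or $G_k\ge1/2$. Write $G,M,u$ for the stopped values. The stopped process is a submartingale, so $\mathbb EM\ge1$. Also $G\le1$, so $M\le n$.

Let $X=\Psi(s)-\Psi(u)$. There are three possibilities.

- If $u$ is not easy, then $X\ge G+1/3\ge\log_nM+1/3$.
- If $k=m$, then $X\ge G\ge\log_nM+1/2$.
- If $G\ge1/2$, then $X\ge G\ge\frac12\log_nM+1/4$.

Using $X^+\ge X/2$ in the first two, we get $X^+\ge\frac12\log_nM+\frac16$ in all three.

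Let $P$ be the law of the rollout and let $dQ/dP=M/\mathbb EM\le n$. Then $\mathbb E_Q\log M=D_{\mathrm{KL}}(Q\|P)+\log\mathbb EM\ge0$, so $\mathbb E_QX^+\ge1/6$. By Lemma 2, the expected gain is at least $1/10\ge\tau/30$.

In the remaining cases $s$ is not easy. Let $(j,\mu)$ attain the minimum in (2), and let $w=\max\{n,\|\mu/\pi_j\|_\infty\}$. Then
$$\mathbb E_\mu\Delta=\frac{c_jw}{n}+\frac{D_{\mathrm{KL}}(\mu\|\pi_j)}{\log n}.\tag{5}$$
Moving to a child lowers $\Psi$ by at least $\Delta-1/3$.

**Case 2: $c_j\ge1$.** Use the target round if $j=\mathrm t$. If $j=\mathrm d$, then $m=1$ and we use the deep round. Either way, the round draws $n$ children from $\pi_j$, and $\tau=c_j+1\le2c_j$. By Lemma 2 and (5), the expected gain is at least
$$0.6\,\frac nw\Big(\frac{c_jw}{n}-\frac13\Big)\ge0.4\,c_j\ge\frac\tau5.$$

**Case 3: $j=\mathrm d$ and $c_{\mathrm d}<1$.** Since $s$ is not easy, the Donsker–Varadhan inequality gives
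$$\mathbb E_\mu\min(\Delta,1/2)\le\frac{D_{\mathrm{KL}}(\mu\|\pi_{\mathrm d})}{\log n}+\frac{c_{\mathrm d}}2.$$
Subtracting this from (5) and using $w\ge n$,
$$w\,\mathbb E_{\mathrm d}(\Delta-1/2)^+\ge\mathbb E_\mu(\Delta-1/2)^+\ge\frac{c_{\mathrm d}w}{2n}.$$
The $nm$ independent children of the wide round therefore satisfy $\sum_i\mathbb E(\Delta_i-1/2)^+\ge1/2$.

Let $p$ be the probability that some $\Delta_i$ exceeds $1/2$. The first such child lowers $\Psi$ by at least $1/6+(\Delta_i-1/2)$. For each $i$, the event that no earlier child exceeds $1/2$ is independent of $\Delta_i$ and has probability at least $1-p$. The expected gain is thus at least
$$p/6+(1-p)/2\ge1/6\ge\tau/30.\qquad∎$$

Replacing $\Psi$ by $\widehat\Psi$ reduces a gain by at most $1/30$. Every round has $\tau\ge2$, so the round in Lemma 3 lowers $\widehat\Psi$ by at least $\tau/60$ in expectation. No round raises $\widehat\Psi$.

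Round $i$ is chosen with probability $p_i\propto1/\tau_i$. The mean duration of an iteration is therefore $\bar\tau=3p_i\tau_i$, for every $i$, and the mean decrease of $\widehat\Psi$ is at least $\bar\tau/180$. Since $\widehat\Psi$ is bounded, the expected number of iterations is finite. Summing over them gives
$$\mathbb EL/180\le\widehat\Psi(o)-\mathbb E\widehat\Psi(Y)\le\Phi(o)+\tfrac13+\tfrac1{30}-\mathbb Eg(Y).$$
This proves Theorem 2. ∎

### C.3 Proof of Corollary 1

An algorithm with mean reward at least $a$ has $\mathbb Eg(Y)\le\Gamma(1-a)$. The two lower bounds now follow from Theorems 2 and 1(a).

For the upper bound, run Algorithm 2 with the exact score for the loss $\Gamma(1-r)$. Its behavior depends on finitely many comparisons. As $\Gamma$ varies, it therefore produces finitely many pairs $(a_i,\ell_i)$ of mean reward and mean latency. By linear programming duality, the least latency of a mixture with mean reward at least $a$ is
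$$\sup_{\Gamma\ge0}\ \min_i\{\ell_i+180\,\Gamma(a-a_i)\}.$$
By Theorem 2, for each $\Gamma$ some $i$ satisfies $\ell_i+180\,\Gamma(1-a_i)\le180\,(1+\mathbb E_x\Phi_\Gamma(o_x))$. So the supremum is at most $180B_\Phi(a)$.

Algorithm 1 also depends on finitely many comparisons. The same argument, using Theorem 1(c) with $\varepsilon=0$, gives the last bound. ∎

## D Proofs for Section 4

In all three constructions, nonzero transition probabilities are at least $1/2$. This gives Assumption 1 with $C=2(1+\rho)$.

The first two constructions hide a key $z\in\{0,1\}^k$. Each new node tests at most one candidate key. Until the key is hit, the algorithm sees exactly what it would see in a reference instance with no key. At most $n\ell/c_{\mathrm d}$ nodes are created by time $\ell$. Coupling with the reference run and averaging over $z$, we find a key for which
$$\Pr(z\text{ is hit by time }\ell)\le\frac{n\ell}{c_{\mathrm d}2^k}.\tag{6}$$

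**Proof of Proposition 1.** Let $k=\lceil2\log_2H\rceil$. Both models emit fair bits for the first $k$ blocks. After that, the target always emits *good*. The draft emits *good* if the trace begins with $z$ and the block is not the last, and otherwise it emits *bad*. A response is correct if it contains no *bad* block.

Consider the rollout that drafts $z$, keeps drafting, and calls the target for the last block. Since $\omega_j\ge n^{-\delta c_j}$, this rollout alone gives
$$W(o)\ge2^{-k}\,n^{-(1+\delta)(Hc_{\mathrm d}+c_{\mathrm t})}.$$
The bound on $F(o)$ follows.

The value $V_\beta^{\pi_{\mathrm t}}$ is the indicator that the trace contains no *bad* block, and $V_\beta^{\pi_{\mathrm d}}$ vanishes on incomplete traces. Neither depends on $z$, so (6) applies. Some key is hit by time $Hc_{\mathrm t}$ with probability at most $n\rho/H$. A correct response that avoids the key needs $H-k$ consecutive target blocks. This proves (i).

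The last block of a correct response must come from the target. If no target block follows a draft block, then all $H$ blocks do. This proves (ii). ∎

**Proof of Proposition 2.** Choose $b\in(1+\sigma,2\varepsilon)$. Set $k=\lceil b\log_2n\rceil$, $c_{\mathrm t}=1$ and $c_{\mathrm d}=1/\log^2n$. Then $\delta=o(1)$.

Both models emit fair bits, which we divide into consecutive groups of $k$. A response is complete when a group equals $z$ or when its length reaches $2^k$. Every complete response is correct.

From any trace, at most $2k$ draft blocks complete the response with probability at least $2^{-k}$. Hence, at every trace,
$$0\le F\le k\log_n2+2k(1+\delta)c_{\mathrm d}=b+o(1).$$
For large $n$ this is at most $2\varepsilon$, so the constant score $\widehat F\equiv\varepsilon$ is $\varepsilon$-accurate.

By time $n^\sigma$, at most $n^{1+\sigma}\log^2n=o(2^k)$ nodes have been created. No trace has reached length $2^k$, and by (6) some key has been hit with probability $o(1)$. On that instance, no complete response exists by time $n^\sigma$ with probability $1-o(1)$. ∎

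**Proof of Proposition 3.** Let $m\to\infty$, and set $c_{\mathrm d}=1/m$, $c_{\mathrm t}=1$, $N=m^3$ and $n=2^{m+2}N$. Then $\delta\to0$. Both models emit fair bits, responses have $H=m^2$ blocks, and only the all-ones response is correct. Therefore
$$F(o)\ge Hc_{\mathrm d}+H\log_n2=(2-o(1))m.$$

The algorithm creates level $h$ at time $h/m$, using only the draft. It gives the root $2N$ children. It gives every later incomplete node two children at once, unless a revealed ancestor of that node contains a zero.

Let $Z_h$ count the all-ones nodes at level $h\ge1$, and put $Z_0=N$. Given the past, $Z_{h+1}$ is $\mathrm{Binomial}(2Z_h,1/2)$. Thus $Z$ is a martingale with $\operatorname{Var}Z_H=HN/2$. By Doob's maximal inequality, $0<Z_h<2N$ for all $h\le H$ with probability at least $1-1/(2m)$.

When level $h+1$ is started, the levels up to $h-m$ have been revealed. Level $h+1$ therefore has at most $2^{m+1}Z_{\max(h-m,0)}$ nodes, which is at most $n$ on the event above. On that event the schedule fits on the streams, and a correct response is revealed at time $m+1$.

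If the schedule overflows or produces no correct response, the algorithm restarts. Its mean latency is at most $(m+1)/(1-1/(2m))$, which is at most $(1/2+o(1))F(o)$. Theorem 1(b) gives the matching lower bound. ∎
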